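# Number and Determination of Equilibrium Points for Convex Families of Concave N-Person Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A concave n-person game is considered which is known only to belong to a given convex family, with uniformly bounded and Lipschitz marginal payoffs. It is shown that the number of equilibrium points which the family allows controls the number of observations of the marginal payoffs needed to find one. If $\delta\le\varepsilon/5$, and no game of the family has more than $k$ $\delta$-equilibria at mutual distances greater than $\varepsilon/4$, then $O(km^2\log(1/\delta))$ observations yield an $\varepsilon$-equilibrium. Here $m$ is the total dimension of the strategies. No monotonicity or contraction property is assumed. If the family contains all small smooth perturbations of one game, it is enough to bound the number of exact equilibrium points. For unique equilibrium points satisfying a uniform Hölder error bound, a geometrically convergent adjustment process is obtained. Finally, for deterministic procedures, large $m$, small $\varepsilon$, and $\delta$ a suitable fixed power of $\varepsilon$, the bound is shown to be best possible in $k$, $m$ and $\varepsilon$ simultaneously, apart from a factor $O(\log m)$. The bounds concern observations and not running time.

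## 1. Introduction.

Rosen [20] showed that a concave game has a unique normalized equilibrium point if it is diagonally strictly concave. From the Hessian form of the same condition he obtained a globally stable adjustment process and a method of computation. Other conditions for uniqueness are known, based on principal minors [9], dominant diagonals [8], or the signs of the interactions [22]. The question considered here is whether the passage from uniqueness to computation is a general fact, or depends on the particular condition.

Uniqueness in the game being solved is not enough. The examples of Hirsch, Papadimitriou and Vavasis [13] have all their approximate fixed points near the end of a hidden path, and exponentially many evaluations are needed to find one. Positive results have been obtained class by class. Cutting plane methods apply under Rosen's condition [15] and under the Minty condition [2]. Chen, Li and Yannakakis [4, 5] showed that polynomially many evaluations suffice for contractions in the maximum norm. Haslebacher, Lill, Schnider and Weber [12] obtained a bound of order $m^2$ times a logarithm for every $\ell_p$ norm, and polynomial running time is now known for fixed finite $p$ [7, 23].

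Rosen's condition with given weights, contraction in a given norm, a dominant diagonal, and a given sign pattern have one feature in common. Each is preserved when the payoffs of two games are averaged. We show that this feature, together with a quantitative form of uniqueness, is all that is needed. Moreover, uniqueness may be replaced by any bound $k$ on the number of equilibria, and the cost then grows only linearly with $k$. We know of no earlier bound of this kind.

Section 2 contains the formulation. It also shows that a closed convex family allows at most $k$ equilibrium points exactly when it satisfies a generalization of Rosen's inequality (Theorem 1).

The main result is Theorem 2 of Section 3. For a convex family with uniformly bounded and Lipschitz marginal payoffs, and at most $k$ separated $\delta$-equilibria per game, it gives the bound $O(km^2\log(1/\delta))$. It follows that a family can be hard to solve only if some mixture of its games has many separated approximate equilibria. Theorem 3 gives the corresponding bound in terms of exact equilibrium points, when one game of the family may be perturbed freely. In Section 4 the method is turned into an adjustment process. When the equilibrium point is unique and satisfies a Hölder error bound, this process is globally and geometrically stable (Theorem 4).

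As in [4, 12], the point to be observed is found by Brouwer's theorem, and the fraction $m/(m+1)$ which appears is that of Greenberg's theorem on majority rule [10]. The methods of [4, 12] discard candidate locations of the solution by using the geometry of a norm. Here there is no such geometry, and several solutions may coexist. We count instead the finite sets of points which can be equilibria *simultaneously*, and show that one observation removes a fixed fraction of these sets. The count is modeled on the proof of the Sauer–Shelah lemma [19, 21] and on its use in [1].

In Sections 5 and 6 we construct convex families of two-person games for which every deterministic procedure needs order $km^2\log(1/\varepsilon)/\log m$ observations (Theorem 5). This holds for large $m$, for $\varepsilon\le(km)^{-C}$ and for $\delta=\varepsilon^C$, where $C$ is an absolute constant. In this range the worst case is therefore determined within a factor $O(\log m)$.

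## 2. Formulation and Number of Equilibrium Points.

Player $i$ chooses $x_i\in E^{m_i}$. The joint strategy $x$ is confined to a nonempty convex compact set $R\subset E^m$, where $m=\sum m_i$. The payoff $\varphi_i(x)$ is concave and differentiable in $x_i$. We fix weights $r_i>0$ and describe the game by its marginal payoffs

$$g(x)=\big(r_1\nabla_1\varphi_1(x),\dots,r_n\nabla_n\varphi_n(x)\big).$$

A prime denotes transposition, and $|\cdot|$ is the Euclidean norm. The *gap* at $x$ is

$$\gamma(g,x)=\max_{y\in R}\ g(x)'(y-x)\ \ge 0. \tag{2.1}$$

We call $x$ a *$\delta$-equilibrium* if $\gamma(g,x)\le\delta$, and an *equilibrium point* if $\gamma(g,x)=0$. These are the normalized equilibrium points of [20]. When $R$ is the product of the players' strategy sets they are exactly the Nash equilibria. At a $\delta$-equilibrium, player $i$ cannot gain more than $\delta/r_i$ by a feasible unilateral change.

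The upper bounds use only the map $g$, so we will call any continuous map $g:R\to E^m$ a game. Let $\Pi$ be the nearest point projection on $R$. Brouwer's theorem, applied to $x\mapsto\Pi(x+g(x))$, shows that every game has an equilibrium point.

A family $\mathcal C$ of games on $R$ is *convex* if it contains all mixtures $\sum\lambda_jg_j$ of its members. It is *standard* if $R$ has diameter at most 1 and

$$|g(x)|\le1,\qquad |g(x)-g(y)|\le|x-y|\qquad(g\in\mathcal C;\ x,y\in R).$$

Any uniformly bounded and uniformly Lipschitz family becomes standard after a change of units. The gap is convex in $g$, and for games of a standard family

$$|\gamma(g,x)-\gamma(h,x)|\le|g(x)-h(x)|,\qquad|\gamma(g,x)-\gamma(g,y)|\le2|x-y|. \tag{2.2}$$

The first inequality holds for arbitrary maps $g,h$ on such a set $R$.

**Definition.** The *multiplicity* $\kappa(\mathcal C;\delta,\rho)$ is the largest number of $\delta$-equilibria, at mutual distances greater than $\rho$, possessed by a single game of $\mathcal C$.

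**Theorem 1.** *Let $\mathcal C$ be a nonempty convex standard family, closed under uniform limits. The following are equivalent.*

*(a) Every game of $\mathcal C$ has at most $k$ equilibrium points.*

*(b) For any distinct $x^0,\dots,x^k\in R$ there are $y^0,\dots,y^k\in R$ such that*

$$\sum_{j=0}^k(y^j-x^j)'g(x^j)>0\quad\text{for all }g\in\mathcal C. \tag{2.3}$$

*(c) For every $\rho>0$ there is $\delta>0$ with $\kappa(\mathcal C;\delta,\rho)\le k$.*

Proof:

The family is compact by the Arzelà–Ascoli theorem. Hence the vectors $(g(x^0),\dots,g(x^k))$ form a compact convex set, and the minimax theorem gives

$$\min_g\sum_j\gamma(g,x^j)=\max_{y^0,\dots,y^k}\ \min_g\ \sum_j(y^j-x^j)'g(x^j).$$

This shows that (a) and (b) are equivalent. Clearly (c) implies (a). If (c) fails for some $\rho$, let $\delta\to0$ and pass to a convergent subsequence of games and points. The limit is a game with $k+1$ equilibrium points. ∎

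Diagonal strict concavity is the case $k=1$ of (2.3) with the particular choice $y^0=x^1$, $y^1=x^0$. Nothing will be assumed about how the $y^j$ are chosen.

As an example, let $R$ be a product set. Let $K$ be a compact convex set of matrices such that, for some $0<\mu\le1$,

$$\max_i\ v_i'(Av)_i\ge\mu|v|^2\qquad(A\in K,\ v\in E^m).$$

Consider the standard family of continuously differentiable games whose Jacobians lie everywhere in $-K$. It is convex. Averaging the Jacobian along a segment gives $g(y)-g(x)=A(x-y)$ with $A\in K$. Testing (2.1) with a change in $x_i$ alone then gives

$$\mu|x-y|^2\le\max_i\,(x_i-y_i)'(g_i(y)-g_i(x))\le\gamma(g,x)+\gamma(g,y). \tag{2.4}$$

Thus $\kappa(\mathcal C;\mu\varepsilon^2/32,\varepsilon/4)\le1$. When the strategies are scalars, a suitable $\mu$ exists whenever all matrices of $K$ have positive principal minors [9]. This covers Rosen's Hessian condition, dominant diagonals, and sign patterns with negative diagonal and no positive cycle.

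## 3. Determination of Equilibrium Point.

A *procedure* knows the family, but not which game $g$ is being played. In one *observation* it names a point $x\in R$ and is told $g(x)$, possibly with a small error. Each point may depend in any deterministic way on the earlier answers.

We allow the family to be a union of several convex families. This covers, for example, a uniqueness condition with an unknown parameter taking finitely many values.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $0<\delta\le\varepsilon/5$. Let $\mathcal C^1,\dots,\mathcal C^N$ be convex standard families on $R$, each with $\kappa(\mathcal C^a;\delta,\varepsilon/4)\le k$. There is a procedure which finds an $\varepsilon$-equilibrium of any game in their union with at most*

$$1+(m+1)\big(km\ln(16/\delta)+\ln N\big) \tag{3.1}$$

*observations. Each observation may have an error of norm at most $\delta/7$.*

Put $\eta=\delta/7$. Let $Z$ be a maximal subset of $R$ with mutual distances greater than $\eta$. Every point of $R$ is within $\eta$ of $Z$, and comparison of volumes gives $|Z|\le(1+2/\eta)^m$. Only points of $Z$ will be observed.

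A *state* is a list $V=(V^1,\dots,V^N)$ of convex subfamilies $V^a\subset\mathcal C^a$, some of which may be empty. We write $V[x,u]$ for the state obtained by retaining only the games with $|g(x)-u|\le\eta$.

A *pattern* of $V$ is a pair $(a,A)$ with the following properties. The set $A\subset Z$ has mutual distances greater than $\varepsilon/4$, and some one game of $V^a$ has all the points of $A$ as $\delta$-equilibria. The set $A$ may be empty. Let $s(V)$ be the number of patterns. If $V$ contains any game, then

$$1\le s(V)\le N(|Z|+1)^k\le N(16/\delta)^{km}. \tag{3.2}$$

An answer $u$ is *final* at $x$ if $\max_{y\in R}u'(y-x)\le\varepsilon-\eta$. By (2.2), if $u$ is final then every game of $V[x,u]$ has gap at most $\varepsilon$ at $x$. If $u$ is not final, every such game has gap greater than $\varepsilon-2\eta$ at $x$.

**Lemma 1.** *For every state $V$ containing a game there is a point $x\in Z$ such that*

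$$s(V[x,u])\le\frac m{m+1}\,s(V)\quad\text{for every }u\text{ which is not final at }x. \tag{3.3}$$

*If $N=1$, the point may be chosen to be an $\varepsilon$-equilibrium of some game of $V$.*

Proof:

Suppose first that, for some $x\in Z$, the state $V[x,u]$ is empty whenever $u$ is not final. Then (3.3) holds. Moreover $g(x)$ is final for each game $g$ of $V$, so $x$ is an $\varepsilon$-equilibrium of $g$.

Otherwise choose for each $x\in Z$ an answer $u_x$, not final at $x$, which maximizes $s(V[x,u])$. All the states $V[x,u_x]$ then contain games. Define

$$\bar u(z)=\frac{\sum_{x\in Z}(2\eta-|z-x|)_+\,u_x}{\sum_{x\in Z}(2\eta-|z-x|)_+}.$$

This map is continuous on $R$, so it has an equilibrium point $z$. By Carathéodory's theorem there are points $x^0,\dots,x^m\in Z$ within $2\eta$ of $z$, not necessarily distinct, such that

$$\bar u(z)=\sum_{i=0}^m\lambda_iu_{x^i},\qquad\lambda_i\ge0,\quad\sum\lambda_i=1.$$

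Put $V_i=V[x^i,u_{x^i}]$. We make two observations.

First, let $g_i$ be any game of $V_i$, for $i=0,\dots,m$, and let $\bar g=\sum\lambda_ig_i$. Since $|g_i(z)-u_{x^i}|\le3\eta$, we have $|\bar g(z)-\bar u(z)|\le3\eta$. By (2.2), $\gamma(\bar g,z)\le3\eta$, and therefore

$$\gamma(\bar g,x^i)\le7\eta=\delta,\qquad i=0,\dots,m. \tag{3.4}$$

Second, let $g$ be a game of any $V_i$. Since $|x^i-x^0|\le4\eta$, we have $\gamma(g,x^0)>\varepsilon-10\eta$. Every $\delta$-equilibrium $w$ of $g$ therefore satisfies

$$|w-x^0|>\tfrac12(\varepsilon-17\eta)>\varepsilon/4. \tag{3.5}$$

Now let $s_+$ be the number of patterns of $V$ which contain $x^0$, and $s_-$ the number which do not. By (3.5), every pattern of a $V_i$ is of the second kind.

Suppose that $(a,A)$ is a pattern of all $m+1$ states $V_i$. Choose games $g_i\in V_i^a$ which show this. Their mixture $\bar g$ lies in $V^a$, and the points of $A$ are $\delta$-equilibria of $\bar g$ because the gap is convex in the game. By (3.4) and (3.5), the pair $(a,A\cup\{x^0\})$ is then a pattern of $V$.

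Hence at most $s_+$ patterns are common to all the $V_i$. Every other pattern belongs to at most $m$ of them, so that

$$\sum_{i=0}^ms(V_i)\le ms_-+s_+\le m\,s(V).$$

Some $i$ therefore has $s(V_i)\le\frac m{m+1}s(V)$. By the choice of $u_{x^i}$, the point $x^i$ satisfies (3.3). The last assertion follows from (3.4). ∎

Proof of Theorem 2:

Start from $V=(\mathcal C^1,\dots,\mathcal C^N)$. Observe the point $x$ given by Lemma 1, and replace $V$ by $V[x,u]$, where $u$ is the answer. Stop if $u$ is final, in which case $x$ is an $\varepsilon$-equilibrium.

The true game always remains in $V$. After $T$ answers which are not final, (3.2) and (3.3) give

$$1\le e^{-T/(m+1)}N(16/\delta)^{km}.$$

This proves (3.1). ∎

For the families satisfying (2.4) the bound is $O(m^2\log(2/\mu\varepsilon))$. Since errors are allowed, each player need only announce his own marginal payoffs to $O(\log(m/\delta))$ binary places. The choice of the next point, on the other hand, is made by exhaustive search, and we make no claim about its cost.

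The theorem can also be read in reverse. Let $\mathcal F$ be any standard family on which every procedure needs at least $Q$ observations in the worst case. Apply Theorem 2 to the convex hull of $\mathcal F$. For every $\delta\le\varepsilon/5$, some mixture of games of $\mathcal F$ must have at least

$$\frac{Q-1}{m(m+1)\ln(16/\delta)}$$

$\delta$-equilibria at mutual distances greater than $\varepsilon/4$.

Theorem 1(c) does not say how small $\delta$ must be. We now show that no information about approximate equilibria is needed if one game of the family belongs to it with a margin.

**Theorem 3.** *Let $\mathcal C$ be a convex standard family in which every game has at most $k$ equilibrium points. Suppose there are $g_0\in\mathcal C$, an integer $\ell\ge2$ and $0<\mu\le1$ with the following property: $g_0+\nabla\psi\in\mathcal C$ for every smooth function $\psi$ whose derivatives of orders $1,\dots,\ell$ along unit directions are bounded by $\mu$. Then for $0<\varepsilon\le1$, an $\varepsilon$-equilibrium of any game of $\mathcal C$ can be found with at most*

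$$C_\ell\,km^2\ln(2/\mu\varepsilon)$$

*exact observations, where $C_\ell$ depends only on $\ell$.*

Proof:

Let $\theta=\varepsilon/4$ and $\mathcal D=(1-\theta)\mathcal C+\theta g_0$. An observation of $g\in\mathcal C$ gives one of $h=(1-\theta)g+\theta g_0$. By (2.2), an $\varepsilon/2$-equilibrium of $h$ is an $\varepsilon$-equilibrium of $g$. By Theorem 2 it is enough to show that $\kappa(\mathcal D;\delta,\varepsilon/8)\le k$, where $\sqrt\delta=c_\ell\mu\varepsilon^\ell$ and $c_\ell\le1/32$ is sufficiently small.

Suppose that $h$ has $\delta$-equilibria $x^0,\dots,x^k$ at mutual distances greater than $\varepsilon/8$. Put $w^j=\Pi(x^j+h(x^j))$, so that

$$(x^j+h(x^j)-w^j)'(y-w^j)\le0\qquad(y\in R). \tag{3.6}$$

Taking $y=x^j$ gives $|w^j-x^j|^2\le\delta$. Thus the $w^j$ have mutual distances greater than $\varepsilon/16$, and the vectors

$$e^j=x^j+h(x^j)-w^j-h(w^j)$$

have norm at most $2\sqrt\delta$.

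Let $\sigma=\varepsilon/32$. Fix a smooth function $\chi$ which is 1 near 0 and vanishes on $[1,\infty)$, and define

$$\psi(x)=\sum_j(x-w^j)'e^j\ \chi(|x-w^j|^2/\sigma^2).$$

The terms have disjoint supports, and $\nabla\psi(w^j)=e^j$. The directional derivatives of orders $1,\dots,\ell$ are at most $\sqrt\delta\,\sigma^{1-\ell}$ times a constant depending only on $\ell$. For small $c_\ell$ they are therefore at most $\theta\mu$. Hence

$$h+\nabla\psi=(1-\theta)g+\theta(g_0+\nabla\psi/\theta)\in\mathcal C.$$

By (3.6) this game has the $k+1$ equilibrium points $w^j$, which is a contradiction. ∎

## 4. Global Stability of Equilibrium Point.

For a single convex family, Lemma 1 has a simple interpretation. In each period the players conjecture a game of the family which fits everything observed so far, and they play an approximate equilibrium of it. The lemma selects the conjecture. This is a coordinated process with memory, unlike the differential equations of [20].

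**Theorem 4.** *Let $\mathcal C$ be a convex standard family in which each game $g$ has a unique equilibrium point $x(g)$. Suppose that, for some $\Lambda\ge1$ and $0<\alpha\le1$,*

$$|x-x(g)|\le(\Lambda\gamma(g,x))^\alpha\qquad(g\in\mathcal C,\ x\in R). \tag{4.1}$$

*Then there is a process of this kind, using one exact observation per period, whose successive plays satisfy*

$$|x^t-x(g)|\le3\Lambda^\alpha\exp(-c\alpha^2t/m^2)$$

*for every $g\in\mathcal C$. Here $c>0$ is an absolute constant.*

Proof:

Put $\varepsilon_j=\exp(-2^j)$ and $\delta_j=(\varepsilon_j/8)^{1/\alpha}/\Lambda$. By (4.1), $\kappa(\mathcal C;\delta_j,\varepsilon_j/4)=1$. Let $j_0$ be the least $j\ge0$ with $2^j\ge\ln\Lambda$.

In stage $j=j_0,j_0+1,\dots$ we run the procedure of Theorem 2 with $\varepsilon_j,\delta_j$, starting from the state left by the preceding stage. By (3.1), stage $j$ ends by period $Cm^22^j/\alpha$, where $C$ is an absolute constant.

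Let $w$ be the last point of stage $j$. It is an $\varepsilon_j$-equilibrium of every game which remains, including $g$. A point $x^t$ of stage $j+1$ is an $\varepsilon_{j+1}$-equilibrium of some remaining game $h$. Therefore

$$|x^t-x(g)|\le|x^t-x(h)|+|x(h)-w|+|w-x(g)|\le3\Lambda^\alpha e^{-\alpha2^j}.$$

Since $2^j\ge\alpha t/(2Cm^2)$, this is the stated bound with $c=1/(2C)$. During stage $j_0$ that bound exceeds 1, because $2^{j_0}\le2\max(1,\ln\Lambda)$. ∎

The exponential rate does not depend on $\Lambda$. For the families satisfying (2.4) we may take $\alpha=1/2$ and $\Lambda=1/\mu$.

## 5. Lower Bound for a Unique Equilibrium Point.

This section and the next prove the following result.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $m\ge C$, $k\ge1$ and $0<\varepsilon\le(km)^{-C}$. Then there is a convex standard family $\mathcal C$ of concave two-person games, on a product set of dimension at most $m$, such that*

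$$\kappa(\mathcal C;\varepsilon^C,\varepsilon/4)\le k,$$

*and every deterministic procedure for finding an $\varepsilon$-equilibrium needs, on some game of $\mathcal C$, at least*

$$\frac{km^2\ln(1/\varepsilon)}{C\ln m}$$

*exact observations.*

We first construct a family with unique equilibrium points. The equilibrium point will spell out a long word, and each letter will cost order $m$ observations.

Fix integers $q\ge3$ and $b\ge1$, and put $P=qb$ and $H=q^b$. We write $A\lesssim B$ if $A\le H^cB$ for an absolute constant $c$. A map is *tame* if its bound and its Lipschitz constant are $\lesssim1$. Until the last step we work with tame maps on product sets and ignore the standard normalization. On a product set the gap is the sum of the nonnegative gaps of the factors. We write $\langle a\rangle=\min(1,\max(0,a))$.

Let $Y$ be the tree whose vertices are the words of length at most $P$ in the letters $1,\dots,q$. Each word $\nu$ of length $|\nu|<P$ is joined to $\nu a$ by an edge of unit length, which is also called $\nu a$. Let $d$ be the distance in $Y$.

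For $p\in Y$, let $f_e(p)$ be the length of the part of the edge $e$ which lies between the root and $p$. A vector $f$ with entries in $[0,1]$ has the form $f(p)$ exactly when two conditions hold:

(i) for each $\nu$, at most one $f_{\nu a}$ is positive;

(ii) if $\nu$ is not empty and $f_{\nu a}>0$, then $f_\nu=1$.

We embed $Y$ in $E^{q+1}$, whose unit vectors we call $\mathbf e_0,\dots,\mathbf e_q$. If the word $e=\nu a$ has length $sq+i$, with $1\le i\le q$, put

$$v_e=\mathbf e_0+a(3q)^{-s}\mathbf e_i,\qquad\iota(p)=\sum_ef_e(p)v_e.$$

The map $\iota$ has Lipschitz constant at most $2q$. We claim that

$$d(p,\tilde p)\lesssim|\iota(p)-\iota(\tilde p)|.$$

The zeroth coordinate measures depth. After moving the deeper point upward, it is therefore enough to consider two points of equal depth. Suppose that they separate at letter number $sq+i$ and are at distance $2h$. This letter contributes at least $\min(h,1)(3q)^{-s}$ to the difference of the $i$th coordinates. Later letters contribute only if $h>1$, and then at most $\frac12(3q)^{-s}$ in all. Since $h\le P$, the claim follows.

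A Lipschitz map from a subset of a metric space into a finite metric tree extends to the whole space with the same constant [3, 14]. Hence there is a map $\pi:E^{q+1}\to Y$, with Lipschitz constant $\lesssim1$, such that $\pi(\iota(p))=p$.

To conceal a letter we use the smoothed maximum functions of [11, 18]. Let $\Delta$ be the probability simplex in $E^q$, and put

$$\tau=\frac1{3Pq},\qquad\lambda=\frac\tau{16q},\qquad\theta_j=1-\frac1q+2j\tau=(1+\beta_j)\Big(1-\frac1q\Big)\quad(0\le j<P).$$

Then $0\le\beta_j\le1$ and $\frac12<\theta_j-\tau<\theta_j+\tau<1$. For a set $J$ of letters define

$$M_J(y)=\max\Big\{\xi'y-\frac\lambda2|\xi|^2:\ \xi\in\Delta,\ \xi_i=0\text{ for }i\notin J\Big\}.$$

This function is convex and lies between $\max_Jy_i-\lambda/2$ and $\max_Jy_i$. Its gradient is the maximizing $\xi$, and has Lipschitz constant $1/\lambda$. On $J$ the maximizer has the form $\xi_i=(y_i-c)_+/\lambda$. It therefore vanishes at every coordinate which is at least $\lambda$ below $\max_Jy_i$.

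A *ranking* $\sigma$ is a permutation of $1,\dots,q$, regarded as a vector. Put

$$\psi_0=M_{\{1,\dots,q\}},\qquad\psi_\sigma(y)=M_{\{i:\,\sigma_i<q\}}(y-2\lambda\sigma).$$

An *instance* $\omega$ consists of a word of length $P$ and, for each proper prefix $\nu$, a ranking $\sigma(\nu)$ which gives rank $q$ to the next letter of the word. We put $\psi_\nu^\omega=\psi_{\sigma(\nu)}$ for these prefixes, and $\psi^\omega_\nu=\psi_0$ for all other $\nu$. We also admit a *blank* instance, with $\psi^\omega_\nu=\psi_0$ throughout.

For $|\nu|<P$, let $Y_\nu$ be the union of the edges $\nu a$. Define

$$\chi_\nu(p)=\langle2-4d(p,Y_\nu)\rangle,\qquad w_e(p)=\langle1-4d(p,e)\rangle.$$

For each parity of $|\nu|$, at most one $\chi_\nu(p)$ is positive. If $w_{\nu a}(p)>0$, then $\chi_\nu(p)=1$. At most $q+1$ of the $w_e(p)$ are positive.

The variables of the game are $z=(x,y^0,y^1)$, with $x\in E^{q+1}$ and $y^0,y^1\in\Delta$. Write $p=\pi(x)$, and for $s=0,1$ define

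$$\Phi_s(p,y)=\frac\lambda2|y|^2+\psi_0(y)+\sum_{|\nu|\equiv s\ (\mathrm{mod}\ 2)}\chi_\nu(p)\big[(\beta_{|\nu|}-1)\psi_0(y)+\psi^\omega_\nu(y)\big].$$

This function is strongly convex in $y$, with modulus $\lambda$. Define also

$$\Theta(z)=\iota(p)+\sum_{e=\nu a}w_e(p)\big[\langle12y_a^{|\nu|\bmod2}-8\rangle-f_e(p)\big]v_e.$$

Restrict $x$ to a ball, of radius $\lesssim1$, which contains $\iota(Y)$ and all values of $\Theta$. The game of the instance $\omega$ is the tame map

$$G_\omega(z)=\big(\Theta(z)-x,\ -\nabla_y\Phi_0(p,y^0),\ -\nabla_y\Phi_1(p,y^1)\big).$$

Let $\mathcal C_0$ be the convex hull of these games. Given a mixture, let $W_\nu$ be the total weight of the nonblank instances whose word begins with $\nu$.

**Lemma 2.** *Each $G\in\mathcal C_0$ has a unique equilibrium point $z^*$, and*

$$|z-z^*|\lesssim\gamma(G,z)^{1/2}. \tag{5.1}$$

*Its first component is $\iota(p^*)$, where $p^*\in Y$, and $f_e(p^*)>0$ implies $W_e>1/2$. For a single nonblank instance, $p^*$ is the word of the instance.*

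Proof:

We use the notation $\Phi_s$ also for the mixture. Fix $\nu$ of length $j<P$. Whenever $\chi_\nu(p)=1$, the function $\Phi_s(p,\cdot)$ of the corresponding parity is the same. Let $y^\nu$ be its minimizer on $\Delta$.

For $y\in\Delta$, let $a(y)$ index a largest coordinate, and let $D(y)$ be the difference between the two largest coordinates. Apart from an error confined to an interval of length $4q\lambda=\tau/4$, the function being minimized equals

$$F(y)=(1+\beta_j)(y_{a(y)}-1/q)-W_{\nu a(y)}D(y)$$

plus a constant. Hence $F(y^\nu)\le\min F+\tau/4$. Since $1\le qy_{a(y)}-(q-1)D(y)$, we have

$$F(y)\ge D(y)(\theta_j-W_{\nu a(y)}).$$

Also $F=0$ at the barycenter of $\Delta$, and $F=\theta_j-W_{\nu a}$ at the $a$th vertex.

If $y_a^\nu>2/3$, then $D(y^\nu)>1/3$, and comparison with the barycenter gives $W_{\nu a}\ge\theta_j-\tau$. If $W_{\nu a}\ge\theta_j+\tau$, then no other letter has weight above $\theta_j$. Comparison with the $a$th vertex then gives $a(y^\nu)=a$ and $D(y^\nu)\ge3/4$. Thus the numbers $f^*_{\nu a}=\langle12y^\nu_a-8\rangle$ satisfy

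$$f^*_{\nu a}>0\ \Rightarrow\ W_{\nu a}\ge\theta_j-\tau,\qquad W_{\nu a}\ge\theta_j+\tau\ \Rightarrow\ f^*_{\nu a}=1. \tag{5.2}$$

Condition (i) holds for $f^*$ because $y^\nu\in\Delta$. Condition (ii) follows from (5.2), since $W_\nu\ge W_{\nu a}$ and $\theta_j-\tau=\theta_{j-1}+\tau$. So $f^*=f(p^*)$ for a point $p^*$, and (5.2) gives the stated properties of this point.

Let $y(x)$ be the pair of minimizers of $\Phi_0(\pi(x),\cdot)$ and $\Phi_1(\pi(x),\cdot)$. By strong convexity it is a tame function of $x$. With $p=\pi(x)$ we have

$$\Theta(x,y(x))=\sum_e\big[(1-w_e(p))f_e(p)+w_e(p)f_e(p^*)\big]v_e.$$

Divide the arc from $p$ to $p^*$ into pieces lying in successive edges. The weight $w_e(p)$ is 1 for the first piece, has some value $w$ for the second, and is 0 for the rest. Therefore $\Theta(x,y(x))=\iota(T)$, where $T$ is reached from $p$ by traversing the first piece and the fraction $w$ of the second. Either the first piece has length at least $1/8$, or $w\ge1/2$ whenever there is a second piece. In both cases

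$$d(p,T)\ge d(p,p^*)/(16P). \tag{5.3}$$

Now let $z=(x,y)$ have gap $\delta$. Testing the gap at $y(x)$ gives $\lambda|y-y(x)|^2\le\delta$. Testing it at $\Theta(z)$ gives $|\Theta(z)-x|^2\le\delta$. Hence $|x-\iota(T)|\lesssim\sqrt\delta$, and applying $\pi$ gives $d(p,T)\lesssim\sqrt\delta$.

By (5.3), $d(T,p^*)\le d(p,p^*)\lesssim\sqrt\delta$. So $|x-\iota(p^*)|\lesssim\sqrt\delta$, and (5.1) follows with $z^*=(\iota(p^*),y(\iota(p^*)))$. An equilibrium point exists, and by (5.1) it must be $z^*$. ∎

Put $n_0=(P-1)\lfloor(q-1)/2\rfloor$, so that $n_0\ge q^2b/6$.

**Lemma 3.** *Up to $n_0$ successive observations can be answered in such a way that, for each letter $a$, all the answers agree with an instance whose word ends in $a$.*

Proof:

We maintain a word $\nu$, initially empty. We also maintain complete rankings at its proper prefixes, and a partial ranking at $\nu$ in which ranks are assigned in the order $1,2,\dots$. Every instance extending these choices will agree with all the answers given.

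An observation depends on $\omega$ only through $\nabla\psi^\omega_{\tilde\nu}(y^s)$, for at most two words $\tilde\nu$. If $\tilde\nu$ does not begin with $\nu$, this gradient is already determined.

If $\tilde\nu$ begins with $\nu a$, we give $a$ the next free rank, unless it has a rank already. This rank will be less than $q$, so $\psi^\omega_{\tilde\nu}=\psi_0$ in every extension.

If $\tilde\nu=\nu$, we give the next free rank to an unranked letter $i$ for which $y^s_i$ is largest. In every extension, the coordinates of $y^s-2\lambda\sigma$ belonging to letters still unranked are at least $2\lambda$ below the $i$th coordinate. They therefore do not affect the gradient.

Each observation uses at most two ranks. After $\lfloor(q-1)/2\rfloor$ observations at most $q-1$ ranks have been used. We then complete the ranking arbitrarily and append to $\nu$ the letter of rank $q$. During the first $P-1$ such rounds no condition is placed on the last letter. ∎

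Distinct words give equilibrium points whose distance is at least $H^{-c}$, for an absolute constant $c$. By Lemmas 2 and 3, with a larger $c$, no procedure finds an $H^{-c}$-equilibrium for every game of $\mathcal C_0$ in $n_0$ observations.

## 6. Lower Bound for Several Equilibrium Points.

We now force a procedure to solve many of these games. Each one will conceal a label in a planar Sperner problem.

Let $S\ge4$ and $M=2S+2\le H$. Divide the square $[0,M]^2$ into unit cells, and each cell into two triangles. A boundary vertex $(i,j)$ has label 1 if $i=0$, label 2 if $j=0<i$, and label 0 otherwise. The interior vertices are to receive labels from $\{0,1,2\}$. The following is a form of a known bound [6, 13], and we include the proof.

**Lemma 4.** *Up to $S$ successive questions about interior labels can be answered so that the answers and the boundary labels exhibit no triangle with three different labels.*

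Proof:

Call a row or column of cells *clean* if none of its cells has a questioned vertex as a corner. Each question spoils at most two rows and two columns. Counting from 0, the first clean row and the first clean column therefore have indices at most $2S$.

We maintain a staircase of cells, from the corner cell at the origin to the cell in the first clean row and column. When a new question is asked, we extend the staircase along the old clean row to the new clean column, and then upward to the new clean row. No added cell has an earlier question as a corner.

Draw a curve from $(1/2,0)$ through the centers of the cells of the staircase. If the questioned vertex is not a corner of one of these cells, we answer 0. Otherwise it is a corner of a cell other than the last. We then answer 1 or 2, according as it lies on the upper left or the lower right side of the curve.

At the end, extend the staircase and the curve along the clean row to the right side of the square. The curve separates all the known labels 1 from all the known labels 2. A triangle with both labels must therefore lie in a cell of the staircase. Of these cells only the last has a corner with known label 0, and it has no corner with known label 1. ∎

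A *compound instance* assigns a nonblank instance $\omega(v)$ to each interior vertex $v$. The label of $v$ is the last letter of its word if that letter is 1 or 2, and is 0 otherwise. We admit only those compound instances in which at most $S$ interior labels are nonzero.

Let $c_0=(-1,-1)$, $c_1=(1,0)$ and $c_2=(0,1)$. A label is read from a point $z=(x,y^0,y^1)$ by the tame map

$$u(z)=c_0+\sum_{a=1}^2(c_a-c_0)\sum_{|\nu|=P-1}f_{\nu a}(\pi(x)).$$

Its values lie in the triangle with vertices $c_0,c_1,c_2$.

The variables of the compound game are $t\in[0,M]^2$ and nine copies $z_\alpha$ of $z$, one for each residue class $\alpha$ of vertices modulo 3. For an interior vertex $v$ put $\chi_v(t)=\langle3-2|t-v|_\infty\rangle$. At most one $\chi_v(t)$ is positive in each class. The component of the game belonging to $z_\alpha$ is

$$\sum_{v\in\alpha}\chi_v(t)G_{\omega(v)}(z_\alpha)+\Big(1-\sum_{v\in\alpha}\chi_v(t)\Big)G_{\rm blank}(z_\alpha). \tag{6.1}$$

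Let $h_v(t)$ be the piecewise linear function which is 1 at $v$ and 0 at the other vertices. Let $\|\cdot\|$ denote distance to the nearest integer. The component belonging to $t$ is

$$U(t,z)=\sum_vh_v(t)u_v+\tfrac1{10}\big(\|t_1\|^2,\|t_2\|^2\big). \tag{6.2}$$

Here $u_v=c_a$ for a boundary vertex with label $a$, and $u_v=u(z_\alpha)$ for an interior vertex in the class $\alpha$. The quadratic term will prevent the equilibria of a mixture from filling a curve. Let $\mathcal C_1$ be the convex hull of these tame games.

In a mixture, each $G_{\omega(v)}$ in (6.1) is replaced by some $G_v\in\mathcal C_0$. For fixed $t$, the map (6.1) therefore belongs to $\mathcal C_0$. Let $u_v^*$ be the value of $u$ at the equilibrium point of $G_v$, and let $U^*(t)$ be (6.2) with $u_v^*$ in place of $u_v$ at the interior vertices.

**Lemma 5.** *At every $\delta$-equilibrium of a game of $\mathcal C_1$, with $\delta\le1/4$, we have $|U^*(t)|\lesssim\sqrt\delta$. Moreover, for every $\delta>0$ the $\delta$-equilibria of each game can be covered by $1100S$ sets of diameter $\lesssim\delta^{1/16}$.*

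Proof:

At each boundary point of the square there is a feasible displacement whose inner product with $\sum h_vu_v$ is 1. Use $(1,1)$ on the first unit segment of the bottom, $(1,-2)$ on the first of the top, and $(-2,1)$ on the lowest of the right side. Elsewhere use the inward unit normal. The quadratic term changes the inner product by at most $3/40$, so the gap of $t$ is at least $1/2$ on the boundary.

That gap has Lipschitz constant $O(M)$ in $t$. A $\delta$-equilibrium is therefore at distance at least of order $1/M$ from the boundary, and so $|U(t,z)|\lesssim\delta$.

If $h_v(t)>0$ for an interior vertex $v$, then $\chi_v(t)=1$. By (5.1), $|u_v-u_v^*|\lesssim\sqrt\delta$. This proves the first assertion.

For the second we may assume that $\delta\le H^{-c}$ with $c$ large, since the whole domain has diameter $\lesssim1$. By Lemma 2, $u_v^*\ne c_0$ only if the label of $v$ is nonzero with weight greater than $1/2$. This happens for at most $2S$ interior vertices.

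A segment joining two of the $c_a$ is at distance at least $1/\sqrt5$ from the origin. Hence

$$|U^*|>0.4\quad\text{on any triangle whose vertex values are confined to two of the }c_a. \tag{6.3}$$

This excludes all triangles except those touching the vertices just counted, and the two in the corner cell. At most $16S+2$ triangles remain.

Cut each of them into at most four pieces by the lines on which a coordinate is a half-integer. On one piece, after completing squares and translating the coordinates,

$$10\,U^*=(\xi^2-A\zeta-B,\ \zeta^2-\tilde A\xi-\tilde B),$$

where the variables and coefficients are bounded by an absolute constant. If both components are $\lesssim\sqrt\delta$ in absolute value, then

$$\big|(\xi^2-B)^2-A^2(\tilde A\xi+\tilde B)\big|\lesssim\sqrt\delta.$$

The polynomial on the left is monic of degree four. So $\xi$ is within a distance $\lesssim\delta^{1/8}$ of the real part of one of its four roots, and the same argument applies to $\zeta$. The possible values of $t$ thus fall into at most $64(16S+2)\le1100S$ sets of diameter $\lesssim\delta^{1/8}$.

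Finally, take two $\delta$-equilibria whose components $t$ and $\tilde t$ lie in the same set. Both of their components $z_\alpha$ have gap $\lesssim\delta^{1/8}$ for the game (6.1) at $t$. By (5.1) they differ by $\lesssim\delta^{1/16}$. ∎

Proof of Theorem 5:

Consider a procedure for $\mathcal C_1$ which makes at most $(S-3)n_0/9$ observations. Each observation involves the instances of at most nine vertices. We answer for each vertex separately by Lemma 3.

When a vertex is involved for the $(n_0+1)$th time, we obtain its label from Lemma 4. We then fix an instance at this vertex which has that label and agrees with the earlier answers. This happens for at most $S-3$ vertices.

When the procedure names its result $(t,z)$, we fix in the same way any undecided vertices of a triangle containing $t$. All the other undecided vertices receive instances with label 0, as Lemma 3 permits. At most $S$ labels are nonzero, so the compound instance is admissible, and it agrees with every answer.

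For this instance $u_v^*=c_a$, where $a$ is the label of $v$. By Lemma 4 the triangle containing $t$ carries at most two labels. By (6.3) and Lemma 5, the result is not an $H^{-c}$-equilibrium, for a suitable absolute constant $c$.

We now pass to concave games by the usual device of imitation [16]. Given a map $G$ of $\mathcal C_0$ or $\mathcal C_1$, let two players choose points $\xi$ and $\zeta$ of its domain, with payoffs

$$\varphi_1=\xi'G(\zeta),\qquad\varphi_2=-\tfrac12|\zeta-\xi|^2,$$

and weights $r_1=r_2=1$. These concave games form a convex family, and one observation of such a game requires one observation of $G$. At a $\delta$-equilibrium with $\delta\le1$ we have $|\xi-\zeta|\le\sqrt\delta$ and $\gamma(G,\xi)\lesssim\sqrt\delta$. A change of units by factors $\lesssim1$ makes the family standard. Its dimension is at most $2(2+9(3q+1))=54q+22$.

If $k<4400$ we use $\mathcal C_0$. Otherwise we use $\mathcal C_1$ with $S=\lfloor k/1100\rfloor$, so that $M\le k$. Provided that $H\ge k$, there is then an absolute constant $c\ge1$ for which the following two statements hold:

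(a) finding an $H^{-c}$-equilibrium requires at least $kq^2b/c$ observations;

(b) the $\delta$-equilibria of each game can be covered by $k$ sets of diameter at most $H^c\delta^{1/32}$.

Take $q=\lfloor(m-22)/54\rfloor$, and let $b$ be the largest integer with $q^{bc}\le1/\varepsilon$. If $C$ is large and $\varepsilon\le(km)^{-C}$, then $q\ge3$, $H\ge k$, and

$$b\ge\frac{\ln(1/\varepsilon)}{2c\ln m}.$$

Statement (a) now gives the required number of observations. With $\delta=\varepsilon^C$, the diameters in (b) are at most $\varepsilon^{C/32-1}\le\varepsilon/4$. Hence $\kappa(\mathcal C;\varepsilon^C,\varepsilon/4)\le k$. ∎

We have not determined whether the factor $\log m$ between Theorems 2 and 5 can be removed, whether Theorem 5 holds for randomized procedures, or whether the margin in Theorem 3 can be dispensed with. A bound on running time cannot be expected for all concave games [17], and for particular convex families it remains a separate question.
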